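# The Optimal Bit Cost of Normalizing Two-Dimensional Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varchenko's method finds the learning coefficient of a two-parameter model by building a normalizing change of variables. For an integer polynomial of bidegree $(d_x,d_y)$ with $\tau$-bit coefficients, Sergeant-Perthuis, Tsigaridas and Tsukahara bound its cost by $\tilde O(d_x^3d_y^8(\tau+d_x+d_y))$ bit operations. We determine how far this can be lowered. We give one-layer polynomial networks whose normalizing series all occupy $\Omega(d_x^2d_y^2\tau)$ bits, and a deterministic algorithm that runs in time $(d_x^2d_y^2\tau)^{1+\varepsilon}$ on square-free input. The examples are extremal because of a new form of Eisenstein's theorem: if a Puiseux root has contact $K$ with another root, the heights of its coefficients grow at rate $\tilde O(d_xd_y\tau/K)$. A second family attains this rate for every $K$ between $\max(d_x,d_y)$ and $d_xd_y/64$. As a consequence, the worst-case height of a coefficient in a singular part at the origin is $\tilde\Theta(d_xd_y\tau)$, a factor $d_y$ below the classical estimate.

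## 1 Introduction

**Learning coefficients:** In a singular statistical model, the penalty term of the Bayesian information criterion is governed by the real log canonical threshold (RLCT) of the Kullback–Leibler divergence (Watanabe, 2009). With two parameters, this number can be read from a Newton polygon after a substitution $y\mapsto y+P(x)$.

**The cost of exactness:** Sergeant-Perthuis, Tsigaridas and Tsukahara (2026), cited below as [STT], turn this into a terminating algorithm. Their analysis multiplies two worst-case estimates. Root separation bounds the degree of $P$, and Eisenstein's theorem bounds the growth of its coefficients. They leave the tightness of their iteration bound open and expect that the cost can be reduced.

**Our Contribution:** We prove lower bounds (Theorems 2.3 and 2.6) and match them (Theorems 2.4 and 3.1). The examples are elementary. Most of the work lies in proving that nothing worse exists, since the two worst cases above cannot occur together.

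| | Upper bound in [STT] | Our lower bound | Our upper bound |
|---|---|---|---|
| Bits in one coefficient of $P$ | $O(d_xd_y^3(\tau+d_x+d_y))$ | $\Omega(d_xd_y\tau)$ | $O(d_xd_y(\tau+\log d_xd_y))$ |
| Bit operations to compute $P$ | $\tilde O(d_x^3d_y^8(\tau+d_x+d_y))$ | $\Omega(d_x^2d_y^2\tau)$ | $(d_x^2d_y^2\tau)^{1+\varepsilon}$, square-free input |

We also show that the iteration and arithmetic bounds of [STT] are tight for their algorithm, up to constant and logarithmic factors respectively.

**Notation.** A nonzero $f\in\mathbb Z[x,y]$ has *size* $(d_x,d_y,\tau)$ if its partial degrees are at most $d_x,d_y$ and its coefficients are at most $2^\tau$ in absolute value. We assume $d_x,d_y,\tau\ge1$ and put $n=d_xd_y$. Logarithms are to base 2, and $\|f\|_1$ is the sum of the absolute values of the coefficients. We write $f_P=f(x,y+P(x))$, and $\phi_{\le k}$ for the sum of the terms of $\phi$ with exponent at most $k$.

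Sums $\sum_v$ run over the places of a number field, with the usual weights that make them independent of the field. The height of $b$ is $h(b)=\sum_v\log^+|b|_v$. For rational $b$, the bit size is $\Theta(1+h(b))$.

### 1.1 Background

**Puiseux roots.** By a *root* of $f$ we mean a Puiseux series $\phi=\sum_{k\ge1}b_kx^{k/e}$ with $f(x,\phi)=0$. The least possible $e$ is its ramification index, and its *conjugates* arise from $x^{1/e}\mapsto\zeta x^{1/e}$ with $\zeta^e=1$. If $\phi$ has multiplicity $m$, its *total contact* is
$$\kappa(\phi)=\operatorname{ord}\,(\partial_y^mf)(x,\phi).$$
By Weierstrass preparation, $\kappa(\phi)\ge\sum_{\psi\ne\phi}\operatorname{ord}(\phi-\psi)$, where $\psi$ runs over the other roots. The *singular part* of $\phi$ consists of its terms with exponent at most $\max_{\psi\neq\phi}\operatorname{ord}(\phi-\psi)$.

**Coefficient growth.** We measure growth by the *Eisenstein height*
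$$\mathcal E(\phi)=\sum_v\ \sup_{k\ge1}\frac{\log^+|b_k|_v}{k/e}.$$
The coefficient of $x^q$ then has height at most $q\,\mathcal E(\phi)$.

### 1.2 Prior Work

Normalizing coordinates are due to Varchenko (1976), with later treatments by Phong, Stein and Sturm (1999) and Collins (2018). It is classical that two branches can have contact quadratic in the degree, as in $(y-x^p)^2=y^{2s}$. Gusein-Zade and Nekhoroshev (2000) obtain a better constant. Our first family modifies this classical curve, and our second combines it with a polynomial in the style of Mignotte (1982).

Quantitative forms of Eisenstein's theorem were proved by Schmidt (1990), Dwork and van der Poorten (1992), and Bilu and Borichev (2013). Up to terms depending only on the degrees, the best of them give the growth rate $O(d_y\tau)$. Singular parts can have degree of order $d_xd_y$, so this yields $O(d_xd_y^2\tau)$ for their coefficients. Walsh (2000) and [STT] base their bit complexity bounds on estimates of this kind. Poteaux and Weimann (2021) compute singular parts in $\tilde O(d_xd_y^2)$ expected field operations. We know of no earlier Eisenstein bound that improves as the contact grows.

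Our proofs borrow three standard devices: the trailing coefficient of a perturbed resultant (Canny, 1990), Newton iteration for algebraic series (Kung and Traub, 1978), and the Tschirnhaus idea of following $m$ roots by one root of $\partial_y^{m-1}f$. They also use theorems of Sombra (2004) and of Kedlaya and Umans (2011), stated where needed.

## 2 Theoretical results

We state the results here and prove them in Appendices A and B.

### 2.1 Preliminaries: Newton Polygons and Normalization

Let $f(0,0)=0$. The diagonal meets the boundary of the Newton polygon of $f$ at a point $(\delta_f,\delta_f)$, on the *main face*. We call $f$ *normalized* if no root of a facet polynomial has multiplicity greater than $\delta_f$. We use two known facts [STT, Proposition 2.5 and Appendix E.1].

- **(N1)** If $f_P$ is normalized, then $\operatorname{RLCT}_0(f)=1/\delta_{f_P}$.
- **(N2)** If $f$ is not normalized, the offending facet is the main face, and its slope is $-1/p$ or $-p$ for an integer $p\ge1$.

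**Definition 2.1 (Corners and active levels).** For an integer $k\ge1$, the *$k$-corner* of a series is the exponent $(i,j)$ in its support that minimizes $i+kj$, with ties broken by least $j$. Level $k$ is *active* if there is $P_k\in x\mathbb C[x]$ of degree at most $k$ such that the $k$-corner $(a_k,m_k)$ of $f_{P_k}$ satisfies $a_k<m_k$. Let $\ell\le\infty$ be the number of active levels.

**Lemma 2.2.**

1. *The active levels are those with $k\le\ell$. Each $P_k$ is unique and rational, and is a truncation of the later ones.*
2. *Exactly $m_k$ roots $\chi$, counted with multiplicity, satisfy $\chi_{\le k}=P_k$. We have $m_1\ge m_k>\frac12\operatorname{ord}f\ge\frac12m_1$. Once $k\ge m_k$, the pair $(a_k,m_k)$ no longer changes.*
3. *If $f$ is not normalized, then $\ell\ge1$ after possibly exchanging $x$ and $y$. If $1\le\ell<\infty$, then $f_{P_\ell}$ is normalized and $P_\ell$ is a truncation of two distinct roots.*

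When $1\le\ell<\infty$, we call $P_\ell$ the *normalizing polynomial*. The proof shows that the polynomials built by Algorithm 1 of [STT] are among the $P_k$.

### 2.2 Main Results

**Theorem 2.3 (Lower bound).** *Let $d_x\ge4$, $d_y\ge6$ and $\tau\ge10$. Put $p=\lfloor d_x/2\rfloor$, $s=\lfloor d_y/2\rfloor$, $H=2^{\lfloor\tau/2\rfloor-2}$, and*
$$f=\big((1-x)(1-Hx)\,y-x^p\big)^2+y^{2s}.$$
*Then $f$ is square-free of size $(d_x,d_y,\tau)$, and $\operatorname{RLCT}_0(f)=\frac12+\frac1{2ps}$. Moreover:*

1. *No substitution $x\mapsto x+Q(y)$ with $Q(0)=0$ normalizes $f$. If $P\in x\mathbb C[[x]]$ and $f_P$ is normalized, then the coefficient of $x^{p+j}$ in $P$ is $1+H+\dots+H^j$ for $0\le j<p(s-1)$.*
2. *These coefficients occupy $\Omega(d_x^2d_y^2\tau)$ bits. This remains true after any rational rescaling of $x$ and $y$.*
3. *Algorithm 1 of [STT] performs $\Omega(d_xd_y)$ iterations on $f$. It rewrites $\Omega(d_x^2d_y^4)$ coefficients, of $\Omega(d_x^3d_y^6\tau)$ bits in total.*

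In this example the degree of $P$ has the largest possible order, but the growth rate is only $\Theta(\tau)$. The classical estimates leave room for a rate $d_y$ times larger. The next theorem rules this out.

**Theorem 2.4 (Eisenstein's theorem with contact).** *Let $f$ have size $(d_x,d_y,\tau)$, and let $\phi$ be a root of multiplicity $m$. Then $\kappa(\phi)\le2n$ and*
$$\kappa(\phi)\,\mathcal E(\phi)\le12\,d_xd_y\Big(\frac{\tau}{m}+O(\log 2n)\Big),$$
*with an absolute implied constant.*

*Proof sketch.* Suppose $\phi$ is simple and unramified. For small $t$, the equations $f=0$, $f_y=t$ have $\kappa(\phi)$ solutions on its graph. At each of them, the Taylor coefficients of $\phi$ tend to the $b_k$ as $t\to0$. The $b_k$ therefore appear with multiplicity $\kappa(\phi)$ in the trailing coefficient of a resultant, which divides the height bound by $\kappa(\phi)$. The full proof is in Appendix B.2.

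**Corollary 2.5 (Optimal bit size).** *Every coefficient of a singular part, or of a normalizing polynomial, has height $O(d_xd_y(\tau+\log 2n))$. A normalizing polynomial occupies $O(d_x^2d_y^2(\tau+\log 2n))$ bits. For $\tau\ge\log 2n$ in the range of Theorem 2.3, these bounds are attained up to a constant.*

*Proof.* In both cases the exponents are at most $\kappa(\phi)\le 2n$ for a suitable root $\phi$, by Section 1.1 and Lemma 2.2(3). Apply Theorem 2.4. For sharpness use Theorem 2.3, whose two roots share all the listed coefficients. ∎

The trade-off in Theorem 2.4 is also sharp at intermediate contact orders.

**Theorem 2.6 (Sharpness of the trade-off).** *Let $\tau\ge10$ and $\max(d_x,d_y)\le K\le d_xd_y/64$. Some $f$ of size $(d_x,d_y,\tau)$ has distinct roots $\phi,\psi\in\mathbb Q[[x]]$ with*
$$\operatorname{ord}(\phi-\psi)\ge K\qquad\text{and}\qquad\mathcal E(\phi)\ge\frac{d_xd_y\tau}{50K}.$$

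## 3 An almost optimal algorithm to normalize 2D polynomials

Algorithm A proceeds term by term only while the corner can still move, and it never expands $f_P$ in full. If $(a,m)$ is the current corner, we write $[g]_k$ for $g$ modulo $(x^{a+km+1},y^{m+1})$.

> **Algorithm A.** *Input:* a square-free $f\in\mathbb Z[x,y]$ with $\operatorname{ord}f\ge2$.
>
> 1. If $f$ is normalized, return $0$ and $1/\delta_f$. Otherwise arrange $\ell\ge1$, read $P_1$ from the lowest homogeneous part of $f$, and set $k\gets1$.
> 2. While $k<m_k$, decide from $[f_{P_k}]_{k+1}$ whether level $k+1$ is active. If it is, record $P_{k+1}$ and increase $k$. If not, set $\ell\gets k$ and go to step 4.
> 3. Put $(a,m)=(a_k,m_k)$. Let $\psi$ be the root of $\partial_y^{m-1}f$ with $\psi_{\le k}=P_k$. By doubling and bisection, find the largest $\ell\ge k$ such that the $\ell$-corner of $f_{\psi_{\le\ell}}$ is $(a,m)$. Set $P_\ell\gets\psi_{\le\ell}$.
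> 4. Return $P_\ell$ and the reciprocal of the Newton distance of $[f_{P_\ell}]_{\ell+1}$.

**Theorem 3.1 (Correctness and bit complexity).** *Algorithm A returns the normalizing polynomial and $\operatorname{RLCT}_0(f)$. For every $\varepsilon>0$, it has a deterministic implementation that uses $O\big((d_x^2d_y^2\tau)^{1+\varepsilon}\big)$ bit operations.*

The proof is in Appendix C. By Theorem 2.3, no algorithm that writes out a normalizing series can lower any of the exponents $2,2,1$.

## 4 Application to polynomial models

The hard instances belong to the model class of [STT, Section 4]. Take the depth-one polynomial network with weight
$$W(\theta)=\begin{pmatrix}(1-\theta_1)(1-H\theta_1)\theta_2-\theta_1^p&0\\0&\theta_2^s\end{pmatrix},$$
standard Gaussian inputs and noise, and true parameter $0$. Its Kullback–Leibler divergence is exactly $f/2$, with $f$ as in Theorem 2.3.

For example, let $p=s=100$ and $H=2^{30}$. Then $f$ has ten terms, each with a coefficient of at most 64 bits, and the learning coefficient is $10001/20000$. Algorithm 1 of [STT] makes 9,900 substitutions, whose coefficients together exceed $1.4\cdot10^9$ bits.

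## 5 Discussion

**Scope of the lower bound:** Theorem 2.3 applies to methods that list the coefficients of a normalizing series or of a singular part. It is not a lower bound for computing the RLCT alone. Modular or implicit representations of the change of variables may be cheaper.

**Repeated factors:** Theorem 2.4 and Corollary 2.5 hold for all $f$. We prove the running time of Theorem 3.1 only for square-free input, a class that contains the hard instances.

**Constants:** We have not determined the best constant in Theorem 2.4, nor whether its logarithmic term is needed.

## A Deferred Proof of Lemma 2.2

The $k$-corner is unchanged by substitutions $y\mapsto y+O(x^{k+1})$. As $k$ grows, it moves down and to the right along the Newton polygon.

(1) By these two remarks, truncating $P_k$ shows that every lower level is active. Put $P_0=0$, assume $P_{k-1}$ is unique and rational, and write
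$$f(x,P_{k-1}+zx^k)=x^{\nu_k}\big(F_k(z)+O(x)\big),\qquad 0\ne F_k\in\mathbb Q[z].\tag{1}$$
For $P=P_{k-1}+bx^k$, the $k$-corner of $f_P$ is $(\nu_k-km,m)$, where $m$ is the multiplicity of $b$ in $F_k$. If $\nu_k-km<m$, then $\deg F_k\le\nu_k/k<2m$. At most one root of $F_k$ has this property, so that root is rational.

(2) The first claim is the usual count of Puiseux roots by the slopes of the Newton polygon. Next,
$$m_k\le m_1\le\operatorname{ord}f\le a_k+m_k<2m_k.$$
If $k'>k$ is active, then $a_{k'}+km_{k'}\ge a_k+km_k$. If the corner has moved, then $m_{k'}<m_k$, and so $k\le a_{k'}<m_{k'}<m_k$.

(3) Suppose a polynomial $g$ has main face of slope $-1/p$, with a root $b$ of multiplicity $m>\delta_g$. The $p$-corner of $g(x,y+bx^p)$ is $(a,m)$ with $a+pm=(1+p)\delta_g$, so $a<m$. With (N2), this proves the first claim.

The main face of $f_{P_\ell}$ lies to the right of its $\ell$-corner. If $f_{P_\ell}$ were not normalized, the same argument would therefore give an active level $p>\ell$.

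Finally, suppose that only one distinct root $\chi$ extends $P_\ell$. It equals all its conjugates, so it is a power series, and $y^{m_\ell}$ divides $f_\chi$. Then $(a_\ell,m_\ell)$ is the $k$-corner of $f_\chi$ for every $k\ge\ell$, which contradicts $\ell<\infty$. ∎

## B Deferred Proofs of Main Results

### B.1 Proof of Theorem 2.3

Write $U=(1-x)(1-Hx)$ and $g=Uy-x^p$. We have $H\ge8$, $\log H\ge\tau/4$ and $\|f\|_1\le(2H+3)^2+1\le2^\tau$.

The two factors $f_\pm=g\pm iy^s$ of $f$ are coprime and have constant leading coefficient in $y$. A repeated factor of $f_\pm$ would divide
$$y\,\partial_yf_\pm-sf_\pm=(1-s)Uy+sx^p.$$
This polynomial is irreducible and has nonconstant leading coefficient in $y$, so it cannot divide $f_\pm$. Hence $f$ is square-free.

Put $\phi=x^p/U=\sum_{j\ge0}q_jx^{p+j}$, where $q_j=1+H+\dots+H^j$. The series $f_\phi=U^2y^2+(y+\phi)^{2s}$ has a single compact facet, with terms $y^2+x^{2ps}$. It is normalized, and (N1) gives the RLCT. The two roots of $f$ are $\phi\pm ix^{ps}+\cdots$.

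(1) Suppose $P-\phi=cx^k+\cdots$ with $c\ne0$ and $1\le k<ps$. Give $x,y$ the weights $1,k$. Then $(y+P)^{2s}$ has weight at least $2s\min(k,p)>2k$. So the only compact facet of $f_P$ has terms $(y+cx^k)^2$. Its Newton distance is $2k/(k+1)<2$, and $f_P$ is not normalized. Since $p\ge2$, a substitution $x\mapsto x+Q(y)$ preserves the facet $(y-x^p)^2$ of $f$, so it does not normalize $f$ either.

(2) Put $L=p(s-1)=\Theta(n)$. A rescaling replaces $q_j$ by $q_j'=\eta\xi^jq_j$. Consecutive $q_j$ are coprime because $q_{j+1}=Hq_j+1$. Therefore
$$h(q'_{j-1})+2h(q'_j)+h(q'_{j+1})\ \ge\ h\Big(\frac{q_{j-1}q_{j+1}}{q_j^2}\Big)\ \ge\ 2j\log H.$$
Summing over $1\le j\le L-2$ gives $\Omega(L^2\tau)$.

(3) By the computation in (1), the algorithm adds the terms $q_jx^{p+j}$, for $0\le j<L$, one at a time. After adding the term of index $j$, it holds $f_P$ with $P=\phi_{\le p+j}$.

For $s\le w\le2s-3$, the coefficient of $y^{2s-w}$ in $f_P$ is $\binom{2s}{w}P^w$. Since all $q_i$ are positive, the coefficient of $x^{pw+i}$ in $P^w$ has just increased whenever $j\le i\le wj$, and it is at least $H^i$. Restrict to $j\ge L/2$ and $i\ge wj/2$. This leaves $\Omega(s^2L^2)$ triples $(j,w,i)$, each accounting for $\Omega(sL\tau)$ bits. ∎

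### B.2 Proof of Theorem 2.4

We begin with the classical expansion of an implicit function.

**Lemma B.1.** *The solution with $Y(0)=0$ of $\sum_{(i,j)\ne(0,0)}g_{ij}X^iY^j=0$ is*
$$Y=\sum_{k\ge1}A_k\,g_{01}^{1-2k}X^k,$$
*where $A_k$ is an integer polynomial in the $g_{ij}$ and $\|A_k\|_1\le C^k$ for an absolute constant $C\geq 1$. Each monomial of $A_k$ has $2k-1$ factors. Their first indices sum to $k$ and their second indices sum to $2k-2$.*

*Proof.* Substituting $X=g_{01}^2X'$ and $Y=g_{01}Y'$ gives
$$Y'=-\sum_{(i,j)\ne(0,0),(0,1)}g_{ij}\,g_{01}^{2i+j-2}X'^iY'^j.$$
Integrality and the three counts follow by induction on $k$. The norms are majorized by the coefficients of the solution of $Y=\sum_{(i,j)\ne(0,0),(0,1)}X^iY^j$, which converges near $0$. ∎

**Resultants.** Fix $D_1,D_2,\nu\ge1$ and put $N=D_1D_2$. Consider three forms $F,G,A$ on $\mathbb P^1\times\mathbb P^1$, of bidegrees $(D_1,D_2)$, $(D_1,D_2)$ and $(\nu D_1,\nu D_2)$. Polynomials of smaller degree are regarded as such forms by homogenization.

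- **(R1)** The resultant $\operatorname{Res}(F,G,A)$ is an integer polynomial, homogeneous of degrees $2\nu N$, $2\nu N$, $2N$ in the three sets of coefficients. It vanishes exactly when the forms have a common zero (Gelfand, Kapranov and Zelevinsky, 1994, Chapters 3 and 8).
- **(R2)** If $F$ and $G$ have finitely many common zeros $\xi$, then $\operatorname{Res}(F,G,A)$ is a nonzero constant times $\prod_\xi A(\xi)^{i_\xi}$, where $i_\xi$ is the intersection multiplicity. This is Poisson's formula.
- **(R3)** The coefficients of the resultant are bounded by $\prod_iM_i^{\Delta_i}$, where $M_i$ is the number of monomials of the $i$-th form and $\Delta_i$ is the corresponding degree in (R1) (Sombra, 2004, Theorem 1.1). Here this is at most $(4N)^{4\nu N}(4\nu^2N)^{2N}$.

**Proposition B.2.** *Let $F$ have size $(D_1,D_2,\tau)$, let $N=D_1D_2$, and let $q\ge1$ be an integer. Let $S$ be a set of roots of $F$, closed under conjugation, all of multiplicity $m$. Suppose that $\chi_{\le q}=\sum_{k\le q}b_k(\chi)x^k$ is a polynomial for each $\chi\in S$. Then*
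$$m\sum_{\chi\in S}\kappa(\chi)\le2N,\qquad\sum_{\chi\in S}\kappa(\chi)\,\mathcal E(\chi_{\le q})\le12N\Big(\frac\tau m+O(\log2N)\Big),$$
*uniformly in $q$.*

*Proof.* **Taylor coefficients.** Put $G=\partial_y^{m-1}F/(m-1)!$ and $J=\partial_yG$. Each $\chi\in S$ is a root of $G$, and $\operatorname{ord}J(x,\chi)=\kappa(\chi)$.

Apply Lemma B.1 with $g_{ij}=\partial_x^i\partial_y^jG/(i!\,j!)$, noting that $\|g_{ij}\|_1\le D_1^iD_2^j\|G\|_1$. We obtain $A_k\in\mathbb Z[x,y]$, of bidegree at most $(2k-1)(D_1,D_2)$, such that
$$\frac{\chi^{(k)}(x)}{k!}=\frac{A_k(x,\chi)}{J(x,\chi)^{2k-1}},\qquad\|A_k\|_1\le2^{(2k-1)\theta},\tag{2}$$
where $\theta=\tau+O(m\log2N)$.

**A nonzero resultant.** For $\nu=1$, the product $\operatorname{Res}(F,U,V)\,U(0,0)\,V(0,0)$ is a nonzero polynomial in the coefficients of $U$ and $V$. Its degree in each variable is at most $2N+1$, so it is nonzero at an integer point with entries in $[0,2N+1]$. Multiply each of $U,V$ by the constant term of the other. Then $U(0,0)=V(0,0)\ne0$, and $F,U,V$ have no common zero. Enlarging the constant in $\theta$, we may assume that $\|F\|_1$, $\|J\|_1+\|U\|_1$ and $\|V\|_1$ are at most $2^\theta$.

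Now let $\nu$ be a common multiple of $1,3,\dots,2q-1$, and define
$$\Psi(t,T)=\operatorname{Res}\Big(F,\ J-tU,\ T_0\,t^\nu V^\nu+\sum_{k=1}^qT_kA_k^{\nu/(2k-1)}\Big)\in\mathbb Z[t,T_0,\dots,T_q].$$
For large $t$, the forms $F$, $J-tU$ and $V$ have no common zero, so $\Psi\ne0$. Write $\Psi=t^c(\Psi_0(T)+O(t))$ with $\Psi_0\ne0$. By (R1) and (R3), $\Psi_0$ has degree $2N$ and
$$\log\|\Psi_0\|_1\le6\nu N\theta+4\nu N\log4N+2N\log\big(4\nu^2N(q+1)\big).\tag{3}$$

**Multiple factors of $\Psi_0$.** A conjugacy class in $S$ of ramification index $e$ is an analytic branch with local parameter $x^{1/e}$. On this branch, $J/U$ vanishes to order $e\kappa(\chi)$. For small $t\ne0$, the branch therefore contains $e\kappa(\chi)$ distinct points $\xi$ where $J=tU$, and these tend to the origin. Different branches give different points, and each point has intersection multiplicity at least $m$.

For such $t$ we have $\Psi(t,\cdot)\ne0$, so $F$ and $J-tU$ have finitely many common zeros and (R2) applies. By (2), the third form evaluated at $\xi$ equals $J(\xi)^\nu$ times
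$$T_0\Big(\frac{V(\xi)}{U(\xi)}\Big)^{\nu}+\sum_{k=1}^qT_k\Big(\frac{\chi^{(k)}(x(\xi))}{k!}\Big)^{\nu/(2k-1)}.$$
As $t\to0$, this linear form tends to
$$\Lambda_\chi=T_0+\sum_{k=1}^qT_k\,b_k(\chi)^{\nu/(2k-1)}.$$
The coefficient of $T_0$ tends to $1$, so divisibility passes to the limit by Euclidean division in $T_0$. Thus
$$\prod_{\chi\in S}\Lambda_\chi^{m\kappa(\chi)}\ \text{ divides }\ \Psi_0.\tag{4}$$
Conjugate roots give the same $\Lambda_\chi$, so the exponents combine to integers. Comparing degrees proves the first inequality.

**Heights.** For a nonzero polynomial $R$ over a number field, put $\mathrm m(R)=\sum_v\log M_v(R)$. Here $M_v$ is the Mahler measure at infinite places and the Gauss norm at finite ones. The function $\mathrm m$ is additive on products and nonnegative. For integer $R$ it is at most $\log\|R\|_1$. For a linear form, $M_v$ is at least the absolute value of each coefficient, so
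$$\mathrm m(\Lambda_\chi)\ge\frac\nu2\,\mathcal E(\chi_{\le q}).$$
Combine this with (3) and (4), divide by $m\nu/2$, and let $\nu\to\infty$ with $q$ fixed. ∎

*Proof of Theorem 2.4.* Let $e\le d_y$ be the ramification index of $\phi=\sum b_kx^{k/e}$. Apply Proposition B.2 to $F=f(x^e,y)$, with $N=en$, and to its $e$ distinct roots $\sum b_k(\zeta x)^k$, where $\zeta^e=1$. Each has multiplicity $m$, total contact $e\kappa(\phi)$ and Eisenstein height $\mathcal E(\phi)/e$. Divide by $e$ and let $q\to\infty$. ∎

### B.3 Proof of Theorem 2.6

Keep $H=2^{\lfloor\tau/2\rfloor-2}$, and put
$$s=\lceil d_y/2\rceil,\qquad p=\lceil K/s\rceil,\qquad w=\lfloor n/(8K)\rfloor,$$
$$g=y^{w-1}(Hy-x^p)-x^{pw+1},\qquad f=g\cdot(g-y^{w+s}).$$
The hypotheses give $d_x,d_y\ge64$, $p\le3K/d_y$ and $8\le w\le d_y/8$. Hence $\deg_xf=2pw+2\le d_x$ and $\deg_yf=2w+s\le d_y$. Also $\|f\|_1\le(H+3)^2\le2^\tau$.

Under $y=x^pz$, the two factors become $x^{pw}$ times
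$$z^{w-1}(Hz-1)-x\qquad\text{and}\qquad z^{w-1}(Hz-1)-x-x^{ps}z^{w+s}.$$
By Hensel's lemma, each has a zero in $\mathbb Q[[x]]$ with constant term $1/H$, and the two zeros first differ at order $ps$. This gives roots $\phi,\psi$ of $f$ with $\operatorname{ord}(\phi-\psi)=p(s+1)\ge K$.

Let $Z(X)=\sum_{j\ge1} c_jX^j\in\mathbb Z[[X]]$ solve $Z(1+Z)^{w-1}=X$. Then
$$\phi=\frac{x^p}{H}\big(1+Z(H^{w-1}x)\big).$$
Lagrange inversion gives $c_j=\frac1j\binom{-(w-1)j}{j-1}\ne0$. So the coefficient of $x^{p+j}$ in $\phi$ has absolute value at least $H^{(w-1)j-1}$. Letting $j\to\infty$,
$$\mathcal E(\phi)\ge(w-1)\log H\ge\frac{3n}{32K}\cdot\frac\tau4\ge\frac{n\tau}{50K}.\qquad∎$$

## C Deferred Proofs of Algorithmic Results

We use standard fast arithmetic, interpolation and rational reconstruction (von zur Gathen and Gerhard, 2013).

For $P=\sum b_kx^k\in x\mathbb Q[x]$, put $r_v=\min(1,\min_k|b_k|_v^{-1/k})$, so that $\mathcal E(P)=-\sum_v\log r_v$. Set $(\rho_v,\eta_v)=(r_v,1)$ at finite places and $(\rho_v,\eta_v)=(r_v/3,1/2)$ at the infinite place. Then
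$$|x|_v\le\rho_v,\quad|y|_v\le\eta_v\quad\Longrightarrow\quad|y+P(x)|_v\le1.\tag{5}$$
By Cauchy's inequalities, the coefficients of $f_P$ modulo $(x^M,y^\mu)$, written over a common denominator, have bit size
$$O\big(M(\mathcal E(P)+1)+\mu+\tau+\log2n\big).\tag{6}$$

**Lemma C.1 (Fast substitution).** *Let $\deg P<M$ and $M\mu=O(n)$, and let $\beta$ be a known upper bound for (6). Then $f_P$ modulo $(x^M,y^\mu)$ can be computed in $O((n\beta)^{1+\varepsilon})$ bit operations.*

*Proof.* Kedlaya and Umans (2011, Section 4) prove the following for a fixed number $c$ of variables and large $b$. A polynomial over $\mathbb Z/r\mathbb Z$ of degree less than $b$ in each variable can be evaluated at $L$ points, deterministically, in $(b^c+L)^{1+\varepsilon}\log^{1+o(1)}r$ bit operations. We follow their reduction from composition to evaluation.

Take $b=\lceil n^\varepsilon\rceil+1$. Writing exponents in base $b$ gives
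$$f=\hat f(x,x^b,\dots,y,y^b,\dots),$$
with $c=O(1/\varepsilon)$ variables and $b^c=O(b^2n)$.

Choose a prime larger than $cb\max(M,\mu)$ that divides no denominator of $P$. A sieve and a remainder tree find one in time $\tilde O(bn+M\beta)$. Work modulo a power $r$ of this prime, large enough for rational reconstruction, with $\log r=O(\beta)$.

Compute the powers $x^{b^i}$ and $(y+P)^{b^i}$ modulo $(x^M,y^\mu)$. Substituting them into $\hat f$ gives a polynomial of bidegree less than $(cbM,cb\mu)$. Evaluate it on a grid of that size, interpolate, truncate, and reconstruct the rational coefficients. The cost is $(n\beta)^{1+O(\varepsilon)}$, and we rename $\varepsilon$. ∎

**Lemma C.2 (The auxiliary root).** *Let level $k$ be active, with corner $(a,m)$, and put $G=\partial_y^{m-1}f/(m-1)!$. Then $G$ has a unique root $\psi$ with $\psi_{\le k}=P_k$. It lies in $\mathbb Q[[x]]$, and*
$$\mathcal E(\psi)=O\big(m\,\mathcal E(P_k)+\tau+m\log2n\big).$$

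*Proof.* Differentiating (1) gives $G(x,P_k+ux^k)=x^{a+k}\Gamma(x,u)$, where $\Gamma(0,0)=0$ and $c=\partial_u\Gamma(0,0)\in\mathbb Q^*$. Hensel's lemma gives $\psi$.

Let $B_v=1$ at finite places and $B_v=\|G\|_1$ at the infinite place. Choose scalars $\rho,\eta,B$ in an extension of $\mathbb Q_v$ with absolute values $\rho_v,\eta_v,B_v$, and consider
$$\frac{G\big(\rho X,\ P_k(\rho X)+\eta X^kZ\big)}{B\,X^{a+k}}.$$
By (5), all coefficients of this polynomial have absolute value at most $1$. The coefficient of $Z$ has absolute value $\gamma_v=\eta_v|c|_v\rho_v^a/B_v$.

By Lemma B.1, its zero $Z=\sum z_iX^i$ satisfies $|z_i|_v\le(C_v\gamma_v^{-2})^i$, where $C_v=1$ at finite places and $C_v=C$ otherwise. So for every $j$, the coefficient of $x^j$ in $\psi$ is at most $(C_v\gamma_v^{-2}\rho_v^{-1})^j$ in absolute value. Sum the logarithms over $v$ and apply the product formula to $c$. Since $a<m$, the bound follows. ∎

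### C.1 Proof of Theorem 3.1

Assume that $f$ is not normalized, and put $\sigma=\tau+\log2n$. At an active level $k$, Lemma 2.2(2) gives $m_k\ge2$ roots extending $P_k$. They are simple because $f$ is square-free, and each has total contact at least $(m_k-1)k$. Apply Proposition B.2 to these roots. It shows that $\ell$ is finite and that, with $m=m_\ell$,
$$m^2\ell\le4n,\qquad\mathcal E(P_\ell)=O\Big(\frac{n\sigma}{m^2\ell}\Big).\tag{7}$$
Moreover, $m\le m_k<2m$ for all $k\le\ell$.

**Correctness.** In step 2, the truncation contains every term of $F_{k+1}$. A square-free factorization of $F_{k+1}$ decides whether the level is active and gives the next coefficient, as in Appendix A.

In step 3, every later active level $k'$ has corner $(a,m)$ by Lemma 2.2(2). It also has $P_{k'}=\psi_{\le k'}$, by the uniqueness in Lemma C.2. The test therefore succeeds exactly when $k'\le\ell$, and it only requires $[f_{\psi_{\le k'}}]_{k'}$.

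In step 4, the $\ell$-corner of $f_{P_\ell}$ lies above the diagonal and its $(\ell+1)$-corner does not. The boundary between these corners survives truncation, so the Newton distance is unchanged. Lemma 2.2(3) and (N1) give the result.

**Complexity.** Only levels up to $2\ell$ are tested. Every truncation thus has $M=O(m\ell)$ and $\mu=O(m)$, so $M\mu=O(n)$ by (7).

Steps 2 and 4 make $O(m)$ substitutions. By (6) and (7), we may take $\beta=O(n\sigma/m)$ for them. Their total cost is $O((n^2\sigma)^{1+\varepsilon})$ by Lemma C.1. Each square-free factorization costs $\tilde O(m^2(\beta+m))$, which fits within the same total. So does step 1, where the facet polynomials have degree at most $\sqrt n$.

Step 3 makes $O(\log 2n)$ tests. Each obtains the required truncation of $\psi$ by $O(\log 2n)$ Newton steps on $\Gamma$. A Newton step at a truncation $Q$ of $\psi$ needs $G(x,Q)$ and $\partial_yG(x,Q)$, which are read from the coefficients of $y^{m-1}$ and $y^m$ in $f_Q$. It then needs one series division. We perform the division modulo a prime power, as in Lemma C.1, with a prime that also does not divide the numerator of $\partial_u\Gamma(0,0)$.

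By Lemma C.2, (6) and (7), all results in step 3 have bit size
$$O\Big(m\ell\Big(\frac{n\sigma}{m\ell}+m\sigma\Big)\Big)=O(n\sigma).$$
Step 3 therefore costs $\tilde O((n^2\sigma)^{1+\varepsilon})$. Absorbing the logarithms into $\varepsilon$ completes the proof. ∎
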